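# Global Attitude Control without Memory: How Smooth Must the Sensor Noise Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global attitude tracking of a fully actuated rigid body by locally bounded memoryless feedback is studied for Carathéodory solutions. The attitude noise and the gyro noise are assumed small in Hölder norms of orders $a$ and $b$, respectively. A globally stabilizing feedback that tolerates such noise, in the semiglobal practical sense, is shown to exist if and only if $a\ge2$ or $b\ge1$. In particular, if the gyro noise is bounded and Lipschitz, a high-gain feedback that is continuous in the attitude and has two relays in the angular velocity gives global fixed-time input-to-state stability under arbitrary bounded attitude noise. For rotation about a single axis, no such memoryless feedback tolerates bounded attitude noise, even with an exact gyro.

## 1. Introduction

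No continuous time-invariant feedback stabilizes the attitude of a rigid body globally (Bhat and Bernstein, 2000). Discontinuous feedback does, but arbitrarily small measurement noise can then keep the state away from the target (Mayhew and Teel, 2011; Mayhew et al., 2011). The reason is that noise generates the solutions of the convexified system (Hermes, 1967; Ledyaev and Sontag, 1999).

The usual remedy is memory. Hybrid controllers with hysteresis give global tracking with asymptotic, exponential or finite-time convergence (Mayhew et al., 2011; Lee, 2015; Gui and Vukovich, 2016; Wang and Tayebi, 2022). A clock that enforces sufficiently slow sampling also gives noise tolerance (Sontag, 1999). Other designs settle for almost global convergence (e.g., Barman et al., 2026). For feedback without memory, the closest robustness result known to us is due to Ancona and Bressan (2002). Their patchy feedbacks tolerate errors of small total variation, a requirement imposed on every measured coordinate.

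Zhou, Polyakov and Zheng (2022) designed a memoryless homogeneous controller in exponential coordinates with global finite/fixed-time convergence. Their Corollary 2 asserts input-to-state stability (ISS) with respect to attitude and gyro noise. It concerns a model in which the noise is added to the logarithm of the true attitude, so the controller always knows on which side of a half-turn the body is. A sensor, however, returns a perturbed rotation, whose logarithm can be almost $2\pi$ away from the true one.

This raises a question: *for which sensor noise can a memoryless controller be globally robust?* The impossibility results for the full dynamics let the noise act roughly on the whole state, so they do not tell the two sensors apart. The contributions of this paper are as follows.

- An exact criterion is obtained. A robust memoryless feedback exists if and only if the noise norm controls the second derivative of the attitude noise or the first derivative of the gyro noise. The necessity part holds for every locally bounded Borel law, including time-varying ones.
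- A memoryless controller is designed that is globally fixed-time ISS under Lipschitz gyro noise, with *no regularity assumption on the attitude noise*. It keeps semiglobal practical stability under arbitrarily fast and irregular sampling.
- The controller of Zhou et al. (2022), with degree $\mu\in(-1,1)$, is shown to be robust exactly when the norm controls the second derivative of the attitude noise.
- For a single axis, tolerance of bounded attitude noise is shown to be impossible even with an exact gyro. The positive result therefore depends on the additional axes.

The new controller stores its discrete state in the direction of the angular velocity, and it searches cyclically along four fixed axes. Searching along a positive spanning set is borrowed from derivative-free optimization (Kolda et al., 2003). Combining two powers in the gain is standard in fixed-time control (Polyakov, 2012).

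Section 2 states the problem and Section 3 collects preliminaries. Section 4 contains the main results, and Section 5 gives an explicit example. The required facts about $SO(3)$ are in the Appendix.

## Notation

$|\cdot|$ is the Euclidean norm, $e_i$ are the standard basis vectors, and $s^+=\max\{s,0\}$. We write $\theta^\wedge y=\theta\times y$ and $\mathrm{Exp}\,\theta=\exp(\theta^\wedge)$. The rotation angle of $R\in SO(3)$ is $\vartheta(R)\in[0,\pi]$. The set $\mathrm{Log}\,R=\{\theta:|\theta|\le\pi,\ \mathrm{Exp}\,\theta=R\}$ has two points if $R$ is a half-turn and one point otherwise. For $x=(R,\omega)$ we put $|x|=\vartheta(R)+|\omega|$.

The relay is $\mathrm{Sgn}\,s=\{s/|s|\}$ for $s\ne0$ and $\mathrm{Sgn}\,0=\{-1,1\}$. Ties are broken arbitrarily, but the relay is not convexified.

For a Borel signal, $\|\eta\|_0=\sup_t|\eta(t)|$. For $a=k+\alpha$, with an integer $k\ge0$ and $\alpha\in(0,1]$, $\|\eta\|_a$ is the $C^{k,\alpha}$ norm. Thus $\|\cdot\|_1$ bounds $\eta,\dot\eta$, and $\|\cdot\|_2$ bounds $\eta,\dot\eta,\ddot\eta$. $\mathcal{KL}$ is the usual class of comparison functions.

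## 2. Problem statement

Consider the rigid body
$$\dot R_b=R_b\omega_b^\wedge,\qquad J\dot\omega_b=-\omega_b\times J\omega_b+M,$$
and a reference $R_d\in C^2$ with bounded body velocity $\omega_d$. As in Zhou et al. (2022), the tracking errors are $R=R_bR_d^\top$ and $\omega=R_d(\omega_b-\omega_d)$. With a disturbance $d$ added, they satisfy
$$\dot R=R\omega^\wedge,\qquad \dot\omega=F(t,\omega)+R_dJ^{-1}M+d,$$
where $F=R_d\big(\omega_d\times\omega_b-\dot\omega_d-J^{-1}(\omega_b\times J\omega_b)\big)$. For some $c_F\ge0$,
$$|F(t,\omega)-F(t,w)|\le c_F|\omega-w|(1+|\omega|+|w|).\tag{1}$$

The measured errors are
$$\tilde R=\mathrm{Exp}(\eta_1)R,\qquad w=\omega+\eta_2 .$$
Here $\eta_1$ is the attitude noise and $\eta_2$ is the gyro noise rotated by $R_d$. With this choice of errors, the attitude noise does not enter $w$.

A *memoryless feedback* is a set-valued map $U$ from $SO(3)\times\mathbb R^3$ to $\mathbb R^3$ that is bounded on bounded sets and has a Borel selection. The torque $M=JR_d^\top(u-F(t,w))$ with $u\in U(\tilde R,w)$ gives
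$$\dot R=R\omega^\wedge,\qquad \dot\omega\in U(\tilde R,w)+F(t,\omega)-F(t,w)+d.\tag{2}$$
A solution is a locally absolutely continuous function $x=(R,\omega)$ that satisfies (2) almost everywhere (a.e.).

**Definition 1.** Let $a,b\ge0$. The feedback $U$ is *$(a,b)$-robust* if there is $\beta\in\mathcal{KL}$ with the following property. For all $\Lambda,\gamma>0$ there is $\varepsilon>0$ such that, whenever $d=0$, $\|\eta_1\|_a+\|\eta_2\|_b\le\varepsilon$ and $|x(0)|\le\Lambda$, system (2) has a solution on $[0,\infty)$, and every solution satisfies
$$|x(t)|\le\beta(|x(0)|,t)+\gamma\tag{3}$$
as long as it is defined.

This implies global asymptotic stability in the absence of noise. The problem is to find all pairs $(a,b)$ for which an $(a,b)$-robust feedback exists.

## 3. Homogeneous Feedback and Relay Systems

### 3.1 The homogeneous controller

Let $\mu\in(-1,1)$, $K_1\succ0$ and $k_2>0$. The controller of Zhou et al. (2022) is $U_{hom}(R,w)=\{u_{hom}(\theta,w):\theta\in\mathrm{Log}\,R\}$, where
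$$u_{hom}(\theta,\omega)=-V^{2\mu}K_1\theta-k_2V^{\mu}\omega\tag{4}$$
and $V=V(\theta,\omega)$ is their canonical homogeneous norm. The function $V$ is even, continuous, positive definite, radially unbounded, and $C^1$ away from the origin. The map $u_{hom}$ is continuous on $\mathbb R^6$.

We use two inequalities from the proofs of their Theorems 2 and 3. For some $\tilde\rho>0$, along the noise-free closed loop,
$$\dot V\le-\tilde\rho V^{1+\mu}\quad\text{if }|\theta|<\pi,\ V\neq0.\tag{5}$$
Moreover,
$$V(-\theta,\omega)\le V(\theta,\omega)\quad\text{if }|\theta|=\pi,\ \theta^\top\omega\ge0.\tag{6}$$

### 3.2 Systems with repelling relays

Let $f(t,z)\in\mathbb R^n$ and $g(t,z)\ge0$ be measurable in $t$, continuous in $z\in\mathbb R^n$, and bounded on bounded sets. Consider
$$\dot z=f(t,z)+g(t,z)(\sigma_1e_1+\sigma_2e_2),\qquad\sigma_i\in\mathrm{Sgn}\,z_i.\tag{7}$$
The next lemma shows that fast sampling of such relays does not create sliding motions. It adapts the convexity argument of Bressan et al. (1989) and Ancona and Colombo (1990).

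**Lemma 1.** *Let $z^k$ be uniformly bounded on $[0,T]$ and satisfy (7) up to an additive error that tends uniformly to zero, with $\sigma_i^k$ held at a value in $\mathrm{Sgn}\,z_i^k(t_j)$ on each interval $[t_j,t_{j+1})$ of a partition. If the mesh tends to zero, a subsequence converges uniformly to a solution of (7). In particular, (7) has a local solution from every initial condition.*

**Proof.** Pass to a subsequence such that $z^k\to z$ uniformly and $\sigma_i^k\to\bar\sigma_i$ weakly-$*$. Then $f(\cdot,z^k)$ and $g(\cdot,z^k)$ converge in $L^1$, so $z$ satisfies the equation in (7) with $\bar\sigma_i$ in place of $\sigma_i$. Also $|\bar\sigma_i|\le1$, and $\bar\sigma_i=\operatorname{sign}z_i$ a.e. on $\{z_i\ne0\}$.

Convexity of the absolute value on each sampling interval gives $|z_i^k(T)|-|z_i^k(0)|\ge\int_0^T\sigma_i^k\dot z_i^k\,dt$. Since $(\sigma_i^k)^2=1$, the limit is
$$|z_i(T)|-|z_i(0)|\ge\int_0^T(\bar\sigma_if_i+g)\,dt.$$
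By the chain rule, the left side equals $\int_0^T(\bar\sigma_if_i+g\bar\sigma_i^2)\,dt$. Hence $|\bar\sigma_i|=1$ a.e. on $\{g>0\}$. Where $g=0$, the relay value is irrelevant. Thus $z$ solves (7).

Finally, Carathéodory's theorem provides sampled solutions on a common short interval, which gives local existence. $\square$

## 4. Main results

**Theorem 1.** *An $(a,b)$-robust memoryless feedback exists if and only if $a\ge2$ or $b\ge1$.*

**Proof.** Theorem 2 below gives a $(0,1)$-robust feedback, and Theorem 3 gives a $(2,0)$-robust one. Robustness persists when $a$ or $b$ increases. Theorem 4 excludes all other pairs. $\square$

### 4.1 A four-stage relay oscillator

Let $p_0=e_1$, $p_1=e_2$, $p_2=-e_1$, $p_3=-e_2$, with indices taken modulo 4, and put
$$v_q=p_q+(-1)^qe_3,\qquad |w|_*=\max\{|w_1|/4,\ |w_2|/4,\ |w_3|/5\}.$$
Fix $\delta\in(0,1/10]$. For $\rho\ge0$, $\kappa\in[0,1]^4$ and $z_q=p_q^\top w$, define
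$$\begin{aligned}\Phi(\rho,\kappa,w)={}&\rho\,(e_1\mathrm{Sgn}\,w_1+e_2\mathrm{Sgn}\,w_2)-w+(|w_1|-|w_2|)e_3\\&+\sum_{q=0}^3\Big(2\kappa_q\min\{z_q^+,\rho\}+\delta^{-1}\min\{z_{q-1}^+,z_q^+\}\Big)p_{q+1}.\end{aligned}\tag{8}$$
This map is positively homogeneous of degree one in $(\rho,w)$. Each $\phi\in\Phi$ satisfies, when $w_i\ne0$,
$$\phi_i\operatorname{sign}w_i\le\begin{cases}3\rho-|w_i|,&i=1,2,\\ \max\{|w_1|,|w_2|\}-|w_3|,&i=3.\end{cases}\tag{9}$$

The field $\Phi$ holds $w$ near $\rho v_q$ while $\kappa_q=0$, and moves it on to $\rho v_{q+1}$ when $\kappa_q=1$. In Sections 4.1 and 4.2, $C$ denotes absolute constants, which in particular do not depend on $\delta$.

**Lemma 2.** *On a compact interval, let $|y|_*\le1$ and*
$$dy/d\tau\in\Phi(1,\kappa(\tau),y)+\Delta(\tau),\qquad|\Delta|\le\delta,$$
*with $\kappa$ and $\Delta$ measurable. Then the interval splits into finitely many consecutive stages, whose labels increase by one modulo 4. A stage with label $q$ that starts at $\tau_0$ has these properties:*

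1. *$|y(\tau)-v_q|\le C(e^{-(\tau-\tau_0)/2}+\delta)$ throughout the stage.*
2. *Unless it is the last stage, $\kappa_q>0$ at times arbitrarily close to its end.*
3. *Each of its subintervals of length 13 contains a time at which $\kappa_q<1$.*

**Proof.** Write $z_q=p_q^\top y$. The sets $S_q=\{z_{q-1}\ge0,\ z_q>0\}$ partition the complement of the $e_3$-axis. While $y\in S_q$, the variables $\alpha_1=z_{q-1}$ and $\alpha_2=z_q$ satisfy, a.e.,
$$\begin{aligned}\alpha_1'&=1-\alpha_1-2\kappa_q\min\{\alpha_2,1\}-\delta^{-1}\min\{\alpha_1,\alpha_2\}+\Delta_1,\\ \alpha_2'&=1-\alpha_2+2\kappa_{q-1}\min\{\alpha_1,1\}+\Delta_2,\\ y_3'&=-y_3+(-1)^q(\alpha_2-\alpha_1)+\Delta_3,\end{aligned}\tag{10}$$
with $|\Delta_i|\le\delta$. This includes the set $\{\alpha_1=0\}$. There $\alpha_1'=0$ a.e., whereas the other relay value would give $\alpha_1'\le-1+\delta$.

*Each time other than the final one is followed by an open interval on which $y$ lies in a single $S_q$.* This is clear in the interior of $S_q$. Near the $e_3$-axis we have $|y_i'-\sigma_i|\le1/2$ for $i=1,2$, where $\sigma_i$ is the relay value. Hence $y_i\neq0$ a.e. and $|y_i|'\ge1/2$, so $y$ enters an open quadrant at once. Near a point with $\alpha_1=0<\alpha_2$, the second equation of (10) for $S_{q+1}$ shows that $z_{q+1}$ increases whenever it is positive. So $y$ either remains in $S_q$ for a while or passes to $S_{q+1}$ at once.

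Define a stage as the closure of a maximal open interval on which $y\in S_q$. With $s=\tau-\tau_0$, (10) gives
$$\alpha_2\ge(1-\delta)(1-e^{-s}).\tag{11}$$
A stage other than the last therefore ends with $\alpha_1=0<\alpha_2$, and the next label is $q+1$.

Suppose that $\alpha_2<1/3$ at that end, or that $\kappa_q=0$ just before it. Then $\alpha_1'>0$ a.e. just before the end, which contradicts $\alpha_1\ge0$. This proves property 2. It also shows that $\alpha_2$ rises from $0$ to at least $1/3$ during each intermediate stage. Since $\alpha_2'\le4$, there are finitely many stages.

For $s\ge2$, (11) gives $\alpha_2\ge3/4$. Then $\kappa_q=1$ implies $\alpha_1'\le-2/5$. As $0\le\alpha_1\le4$, property 3 follows.

For $s\ge2$ we also have $\min\{\alpha_1,\alpha_2\}\ge3\alpha_1/16$. Hence $\alpha_1\le4e^{2-s}+6\delta$ for all $s\ge0$. Variation of constants in the last two equations of (10) now gives
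$$|\alpha_2-1|+|y_3-(-1)^q|\le C\big((1+s)^2e^{-s}+\delta\big),$$
which proves property 1. $\square$

### 4.2 Global attitude control with relays in the velocity

Each $R\ne I$ has exactly two exponential coordinates $\theta$ with $0<|\theta|<2\pi$. They point in opposite directions. Define
$$m_q(R)=\max_{\theta}\Big\{-\frac{v_q^\top\theta}{|\theta|}-20(|\theta|-\pi)^+\Big\},\tag{12}$$
where the maximum is over these two vectors. The function $m_q$ measures how useful a rotation about $v_q$ is. It gives credit to a rotation that is about to cross a half-turn. The Appendix shows that $m_q$ is locally Lipschitz and that, along $\dot R=R\omega^\wedge$,
$$|\dot m_q|\le66|\omega|/\vartheta,\qquad\max_qm_q\ge1/\sqrt5.\tag{13}$$

For $\mu\in(-1,0)$ and $\nu\in(0,1]$, put
$$\rho(R)=\vartheta(R)^{\frac1{1-\mu}},\qquad N(R,w)=\max\{\rho(R),|w|_*\},\qquad\kappa_q(R)=\min\Big\{1,\frac{(2/5-m_q(R))^+}{\delta}\Big\}.$$
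The proposed controller is
$$U(R,w)=\delta^{-2}\big(N^\mu+N^\nu\big)\,\Phi\big(\rho(R),\kappa(R),w\big),\qquad U(I,0)=\{0\}.\tag{14}$$
The value of $\kappa(I)$ is irrelevant because $\rho(I)=0$. The feedback is a continuous map plus a continuous nonnegative multiple of $e_1\mathrm{Sgn}\,w_1+e_2\mathrm{Sgn}\,w_2$. In particular, it has no discontinuity at half-turns.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Let $\|\eta_1\|_0$, $\|\eta_2\|_1$ and $\|d\|_0$ be finite, and put*
$$D=\|d\|_0+(1+c_F)\|\eta_2\|_1,\qquad T_*=\frac{42}{|\mu|}+\frac1\nu,$$
$$E=\max\Big\{\delta^{-2}\|\eta_1\|_0^{\frac1{1-\mu}},\ \delta^{-2}\|\eta_2\|_0,\ D^{\frac1{1+\mu}},\ (16D)^{\frac1\nu}\Big\}.$$
*Then system (2), (14) has a solution from every initial state. Every solution extends to $[0,\infty)$ and satisfies*
$$N(x(t))\le2N(x(0))+3E\quad(t\ge0),\qquad N(x(t))\le3E\quad(t\ge T_*).\tag{15}$$
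*Thus the system is globally fixed-time ISS in these norms, and $U$ is $(0,1)$-robust.*

**Proof.** Along a solution, let $r=\rho(R)$ and $W=N(R,w)$. The main part of the proof establishes the following claim.

*Claim. If $W>E$ on $[t_0,t_2]$, then $t_2-t_0<T_*$ and $W\le2W(t_0)$ on $[t_0,t_2]$.*

On such an interval, the definition of $E$ gives
$$|\rho(\tilde R)-r|\le|\eta_1|^{\frac1{1-\mu}}\le\delta^2W,\qquad|\eta_2|\le\delta^2W,\qquad|w|,|\omega|\le8W.$$
Write $\dot w\in G\,\Phi(\rho(\tilde R),\kappa(\tilde R),w)+P$. Here $G$ is the scalar gain of (14) at $(\tilde R,w)$, and $P=F(t,\omega)-F(t,w)+d+\dot\eta_2$. By (1),
$$G\ge\frac{W^\mu+W^\nu}{2\delta^2},\qquad|P|\le D(1+16W)\le W^{1+\mu}+W^{1+\nu}\le2\delta^2GW.\tag{16}$$

*Step 1: braking.* By (9) and (16), a.e. on $\{|w|_*\ge r\}$,
$$\frac{d}{dt}|w|_*\le-\frac{GW}6\le-\frac{W^{1+\mu}+W^{1+\nu}}{12\delta^2}.\tag{17}$$
Where $r\le|w|_*\le2r$, we also have $|\dot r|\le r^\mu|\omega|\le16W^{1+\mu}$. For small $\delta$, the difference $|w|_*-r$ therefore decreases there. Once $|w|_*\le r$ holds, it holds until $t_2$.

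So $[t_0,t_2]$ consists of two parts, either of which may be absent. On the first part $[t_0,t_1)$ we have $W=|w|_*>r$. By (17), $W$ decreases there and $t_1-t_0\le1/|\mu|+1/\nu$. On the second part $[t_1,t_2]$ we have $W=r>0$.

*Step 2: two time scales.* On the second part, introduce a fast time $\tau$, a slow time $\ell$ and a scaled velocity:
$$d\tau=G\,dt,\qquad d\ell=r^\mu dt,\qquad y=w/r.$$
Then $|y|_*\le1$ and $d\ell/d\tau\le2\delta^2$. By homogeneity,
$$\frac{dy}{d\tau}\in\Phi\Big(\frac{\rho(\tilde R)}r,\kappa(\tilde R),y\Big)+\frac{P-y\dot r}{Gr}.$$
For fixed relay values, $\Phi$ is Lipschitz in its first argument with an absolute constant. Hence Lemma 2 applies, with $|\Delta|\le C\delta^2\le\delta$.

On a stage with label $q$, put $\zeta=\omega/r-v_q$. If the stage has slow length $\lambda$, property 1 gives
$$\frac{dR}{d\ell}=R\big(\vartheta\,(v_q+\zeta)\big)^\wedge,\qquad\int|\zeta|\,d\ell\le C\delta(1+\lambda).\tag{18}$$
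By (13) and $|\omega|\le8r$, the functions $\ln\vartheta$ and $m_0(R),\dots,m_3(R)$ are Lipschitz in $\ell$ with an absolute constant. Since $|\eta_1|\le\delta^2\vartheta$, (13) also gives $|m_q(\tilde R)-m_q(R)|\le C\delta^2\le\delta$. Property 2 therefore implies
$$m_q(R)\le2/5+\delta\quad\text{at the end of each stage but the last.}\tag{19}$$
Call a stage *long* if its fast length is at least 13. Property 3 and the Lipschitz bound imply
$$m_q(R)\ge2/5-C\delta\ge1/3\quad\text{throughout each long stage.}\tag{20}$$

*Step 3: progress in one stage.* On a long stage, let $\theta$ be the maximizer in (12) and put $c=-v_q^\top\theta/|\theta|$. By (20), $c\ge1/3$, so the other candidate in (12) is at most $-1/3$. Thus $\theta$ varies continuously. Also $|\theta|\le\pi+\sqrt2/20$. By (18) and formula (A.1) of the Appendix,
$$\Big|\frac{d|\theta|}{d\ell}+\vartheta c\Big|\le\vartheta|\zeta|,\qquad\Big|\frac{dc}{d\ell}\Big|\le\pi+C|\zeta|.$$

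Consider $\Psi=\ln\vartheta-m_q/20$. Where $|\theta|\le\pi$, we have $\vartheta=|\theta|$ and $m_q=c$. Hence, a.e. on that set,
$$d\Psi/d\ell\le-c+\pi/20+C|\zeta|.$$
Where $|\theta|>\pi$, we have $\vartheta=2\pi-|\theta|\ge2$ and $m_q=c-20(|\theta|-\pi)$. Hence
$$d\Psi/d\ell\le c-\vartheta c+\pi/20+C|\zeta|.$$
In both cases $d\Psi/d\ell\le-1/6+C|\zeta|$.

By (19) and (20), $m_q$ increases by at most $C\delta$ over a long stage that is not the last. Over a long last stage it increases by at most $\sqrt2$. With (18), the increment of $\ln\vartheta$ over a long stage is therefore at most
$$-\lambda/7+C\delta,\tag{21}$$
with $\sqrt2/20$ added for the last stage. A stage that is not long has $\lambda\le26\delta^2$, so (21) holds for it as well.

*Step 4: counting stages.* Take four consecutive stages, none of them the last. At their start, some $m_q$ is at least $1/\sqrt5>0.44$. At the end of the stage with that label, it is at most $0.4+\delta$. Their total slow length is therefore at least $1/C$.

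It follows that an interval of slow length $L$ has at most $C(1+L)$ stages. Summing (21), the increment of $\ln\vartheta$ over it is at most
$$-L/7+C\delta(1+L)+\sqrt2/20\le-L/8+\ln2$$
for small $\delta$. We apply this to every initial part of $[t_1,t_2]$, with $\ell(t_1)=0$, and obtain
$$\vartheta\le2\vartheta(R(t_1))\,e^{-\ell/8}.$$
In particular, $W\le2W(t_1)$ on $[t_1,t_2]$. With $k=|\mu|/(1-\mu)\in(|\mu|/2,1/2)$,
$$t_2-t_1=\int\vartheta^k\,d\ell\le\frac{8\sqrt{2\pi}}k<\frac{41}{|\mu|}.$$
Together with Step 1, this proves the claim.

*Step 5: conclusion.* Suppose that $W(t)>E$. If $W\le E$ at some earlier time, apply the claim with $t_0$ decreasing to the last such time. This gives $W(t)\le2E$. Otherwise $t<T_*$ and $W(t)\le2W(0)$. Since $|W-N(x)|\le\delta^2E$, estimate (15) follows.

In the variables $(w,R)$, the closed loop has the form (7). Here the continuous coefficients of $U$ are extended continuously to all matrices, and $SO(3)$ remains invariant. Lemma 1 gives local solutions, and (15) allows every solution to be prolonged indefinitely. Finally, (15) implies $N(x(t))\le2e^{T_*-t}N(x(0))+3E$, which yields (3). $\square$

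**Remark 1.** If $\eta_2=0$ and $d=0$, then $\vartheta(R(t))\le(3\delta^{-2})^{1-\mu}\|\eta_1\|_0$ for $t\ge T_*$. The pointing error is thus linear in the noise amplitude. The constants are conservative, and $\delta_0$ has not been optimized.

If the relays in (14) were convexified, every state with $\omega=0$ would be an equilibrium. The next corollary shows that sampling does not produce these motions. In contrast with Sontag (1999), no lower bound on the sampling intervals is needed.

**Corollary 1 (Sampled implementation).** *Under the conditions of Theorem 2, for all $\Lambda,\gamma>0$ there is $\varepsilon>0$ with the following property. Let $0=t_0<t_1<\dots\to\infty$ with $t_{j+1}-t_j\le\varepsilon$, and let $u$ be held at a value in $U(\tilde R(t_j),w(t_j))$ on $[t_j,t_{j+1})$. If $\|\eta_1\|_0+\|\eta_2\|_1+\|d\|_0\le\varepsilon$ and $N(x(0))\le\Lambda$, then*
$$N(x(t))\le2N(x(0))+\gamma\quad(t\ge0),\qquad N(x(t))\le\gamma\quad(t\ge T_*).$$

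**Proof.** We may assume $\gamma\le\Lambda$. Multiply $U$ by a nonnegative, continuous, compactly supported function that equals one on $\{N\le2\Lambda+1\}$.

Take any sequence of sampled trajectories on $[0,3T_*]$ with $\varepsilon\to0$. It is bounded. By (1) and Lemma 1, a subsequence converges uniformly to a noise-free solution. By Theorem 2, this limit stays in $\{N\le2\Lambda\}$ and satisfies (15) with $E=0$. Hence, for small $\varepsilon$, the cutoff is inactive and the asserted bounds hold on $[0,3T_*]$.

This argument uses only the bound (1) on $F$, so the same $\varepsilon$ works from any sampling instant. Take $\varepsilon\le T_*$, restart at a sampling instant in $[T_*,2T_*]$, and repeat. $\square$

### 4.3 Robustness analysis of the homogeneous controller

**Theorem 3.** *For $\mu\in(-1,1)$, the feedback $U_{hom}$ is $(2,0)$-robust.*

**Proof.** We use the measured attitude as the state. Let $J_r$ be the right Jacobian of $\mathrm{Exp}$, and put $\chi=\omega+R^\top J_r(\eta_1)\dot\eta_1$. Differentiation gives
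$$\dot{\tilde R}=\tilde R\chi^\wedge,\qquad\dot\chi=u_{hom}(\theta,\chi)+\Delta(t,\theta,\chi),\qquad\theta\in\mathrm{Log}\,\tilde R.$$
The term $\Delta$ is measurable in $t$ and continuous in $(\theta,\chi)$. It tends to zero uniformly on bounded sets of states as $\varepsilon=\|\eta_1\|_2+\|\eta_2\|_0\to0$.

Given $\Lambda$, fix $V_1$ above all initial values of $V(\theta,\chi)$ that are possible for $\varepsilon\le1$. We work in a bounded region whose interior contains $\{V\le V_1\}$.

Near a half-turn, choose a smooth branch $\hat\theta$ of exponential coordinates of $\tilde R$. Put $n=\hat\theta/|\hat\theta|$ and $s=|\hat\theta|-\pi$. The controller uses $\hat\theta$ when $s<0$ and the other branch when $s>0$. By (A.1),
$$\dot s=n^\top\chi,\qquad\ddot s=\tfrac12\cot(|\hat\theta|/2)\,|n\times\chi|^2+n^\top\dot\chi.$$
At $s=\dot s=0$, formula (4) gives $n^\top u_{hom}(\pm\pi n,\chi)=\mp\pi V^{2\mu}n^\top K_1n$. By compactness, there is $c>0$ such that, near these points and for small $\varepsilon$, we have $\ddot s\le-c$ when $\hat\theta$ is used and $\ddot s\ge c$ otherwise.

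This has two consequences. First, a solution exists from every point with $s=0$. It is obtained by using $\hat\theta$ if $\dot s\le0$ and the other branch if $\dot s>0$. Away from $s=0$, Carathéodory's theorem applies directly.

Second, the zeros of $s$ along any solution are isolated. This is clear where $\dot s\ne0$. Near $s=\dot s=0$, the function $s$ cannot vanish on an interval, because $|\ddot s|\ge c$. It cannot make an excursion between two zeros either, because $|s|$ would be positive and strictly convex there.

At each zero, the left limit $\theta^-$ satisfies $(\theta^-)^\top\chi\ge0$, and the right limit is $\pm\theta^-$. By (6), $V$ does not increase at that instant.

Now let $V_0\in(0,V_1)$. For small $\varepsilon$, (5) gives $\dot V\le-\tilde\rho V^{1+\mu}/2$ between zeros, whenever $V_0\le V\le V_1$. Solutions therefore extend to $[0,\infty)$. Along them, $V$ is at most the larger of $V_0$ and the solution of $\dot v=-\tilde\rho v^{1+\mu}/2$ with $v(0)=V(0^+)$. Since $V_0$ is arbitrary and $(\tilde R,\chi)$ is within $O(\varepsilon)$ of $(R,\omega)$, estimate (3) follows. $\square$

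### 4.4 Limits of memoryless feedback

The next theorem allows dependence on time, so it covers every locally bounded Borel torque law $M(t,\tilde R,w)$. Using noise to average a feedback is classical (Hermes, 1967). The point here is the smoothness of the noise that suffices.

**Theorem 4.** *Let $0\le a<2$ and $0\le b<1$, and let $u(t,R,w)$ be Borel and bounded on bounded sets. For all $T,\Lambda>0$ and $\varepsilon\in(0,1)$ there are noises with $\|\eta_1\|_a+\|\eta_2\|_b\le\varepsilon$, and a solution of (2) with $U=\{u\}$, $d=0$ and $\omega(0)=0$, such that*
$$|\omega(t)|=\Lambda\ \text{ for some }t\le T,\qquad\text{or}\qquad\vartheta(R(T))\ge\pi-\varepsilon.$$
*Consequently, no memoryless feedback is $(a,b)$-robust.*

**Proof.** Set $u=0$ for $|w|>\Lambda+1$. This has no effect before $|\omega|$ reaches $\Lambda$. Now $|u|\le M_0$ on $[0,T]$ for some $M_0$. Let $h=T/k$ for a large integer $k$. In this proof, the constants $C$ do not depend on $h$.

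*Step 1: an averaged trajectory.* Let $\xi=(\xi_1,\xi_2)\in\mathbb R^6$ be a random vector with a smooth density supported in $\{|\xi|\le h^4\}$. Define
$$\bar u(t,X,\Omega)=\mathbb E\,u\big(t,\mathrm{Exp}(\xi_1)X,\Omega+\xi_2\big).$$
This is a convolution with a smooth kernel on the group $SO(3)\times\mathbb R^3$. For fixed $h$, it is Lipschitz in $(X,\Omega)$ uniformly in $t$. The solution of
$$\dot X=X\Omega^\wedge,\qquad\dot\Omega=\bar u(t,X,\Omega),\qquad X(0)=R_0,\quad\Omega(0)=0$$
therefore depends continuously on $(t,R_0)$. The map $R_0\mapsto X(T)$ is homotopic to the identity of $SO(3)$, so it has degree one and is onto. Fix $R_0$ with $\vartheta(X(T))=\pi$. Note that $|\Omega|\le M_0T$.

*Step 2: the measured signals.* Take independent copies $\xi^1,\dots,\xi^k$ of $\xi$. The vectors
$$Z_j=\int_{(j-1)h}^{jh}\Big[u\big(t,\mathrm{Exp}(\xi_1^j)X,\Omega+\xi_2^j\big)-\bar u(t,X,\Omega)\Big]dt$$
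are independent, centered, and bounded by $2M_0h$. Doob's inequality gives
$$\mathbb E\max_j|Z_1+\dots+Z_j|^2\le16M_0^2Th.$$
Fix a realization for which the maximum obeys this bound.

Smooth the resulting step function over an interval of length $h^2$ at each jump. This gives a signal $\xi(t)$ with $\|\xi\|_0\le h^4$ and $\|\xi\|_2\le C$. Put $\tilde R=\mathrm{Exp}(\xi_1(t))X$ and $w=\Omega+\xi_2(t)$. The smoothing affects a set of measure at most $Th$, so
$$\sup_{t\le T}\Big|\int_0^tu(s,\tilde R,w)\,ds-\Omega(t)\Big|\le C\sqrt h.\tag{22}$$

*Step 3: the true trajectory.* Define $(R,\omega)$ by
$$\dot R=R\omega^\wedge,\qquad\dot\omega=u(t,\tilde R,w)+F(t,\omega)-F(t,w),$$
with initial state $(R_0,0)$. For small $h$, (1), (22) and Gronwall's inequality show that it exists on $[0,T]$ and that $|\omega-\Omega|+\vartheta(XR^\top)\le C\sqrt h$.

This trajectory solves (2) with $\eta_1=\mathrm{Log}(\tilde RR^\top)$ and $\eta_2=w-\omega$. Since $\dot\omega$ and $\dot\Omega$ are bounded independently of $h$, we have on $[0,T]$
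$$\|\eta_1\|_0+\|\eta_2\|_0\le C\sqrt h,\qquad\|\eta_1\|_2+\|\eta_2\|_1\le C.$$
The interpolation inequality $\|\eta\|_s\le C\|\eta\|_0^{1-s/m}\|\eta\|_m^{s/m}$, valid for $0\le s\le m$, gives $\|\eta_1\|_a+\|\eta_2\|_b\to0$ as $h\to0$. A bounded extension operator extends the noises to $[0,\infty)$. Also $\vartheta(R(T))\ge\pi-C\sqrt h$. Stopping the trajectory if $|\omega|$ reaches $\Lambda$ proves the first assertion.

Finally, suppose that (3) holds for $|x(0)|\le\pi$ and $\gamma=1$. Apply the first assertion to a Borel selection of $U$, with $\Lambda>\beta(\pi,0)+1$ and $\beta(\pi,T)\le1$. Either alternative contradicts (3). $\square$

The obstruction to robust stabilization is usually illustrated on the circle. There an exact gyro does not help, in contrast with Theorem 2.

**Theorem 5.** *For the single-axis system*
$$\dot\varphi=\omega,\qquad\dot\omega\in U(\varphi+\eta_1,\omega),\qquad\varphi\in\mathbb R/2\pi\mathbb Z,\quad\omega\in\mathbb R,$$
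*no memoryless feedback satisfies Definition 1 with $a=0$ and $\eta_2\equiv0$.*

**Proof.** Suppose that one does. Choose $\gamma\in(0,1)$ with $\beta(4\gamma,0)+\gamma<\pi$, and take $\varepsilon$ from Definition 1 for $\Lambda=\pi+1$. Choose $T$ with $\beta(\Lambda,T)\le\gamma$, and $s\in(0,\gamma)$ with $sT<\min\{\gamma,\varepsilon/4\}$. Let $A=[3\gamma,2\pi-3\gamma]$. Then (3) implies:

$(*)$ No solution with $\|\eta_1\|_0\le\varepsilon$ and $\varphi(0)\in A$ stays in the strip $|\omega|\le s$ throughout $[0,T]$.

Call a piece of a noise-free solution a *pass* if it lies in the strip and starts at an angle in $A$. By $(*)$, a pass lasts less than $T$.

*Two passes whose initial angles are within $\varepsilon/2$ cannot cross the same velocity interval in opposite directions.* Otherwise, cut out the two crossings and repeat their velocity profiles alternately. Integrate this velocity from the initial angle of the first pass to obtain $\varphi$. Let the measured angle be the one recorded along the crossings. On $[0,T]$ it differs from $\varphi$ by at most $2sT+\varepsilon/2\le\varepsilon$. This gives a noisy solution that contradicts $(*)$.

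From each point of $A\times(-s,s)$, some pass reaches $\omega=s$ or $\omega=-s$. Let $l(\varphi)$ be the infimum of those $\omega\in(-s,s)$ for which a pass from $(\varphi,\omega)$ reaches $s$, with $l(\varphi)=s$ if there is none. If $l(\varphi)<l(\varphi')$, then passes from $\varphi$ and $\varphi'$ cross a common interval in opposite directions. Hence $l$ is locally constant, and so constant on $A$.

Suppose that $l<s$, and take $\max\{l,0\}<l_1<l_2<s$. A pass that crosses $[l_1,l_2]$ upward starts at every angle of $A$, so no pass crosses it downward. A noise-free solution from $(3\gamma,l_2)$ therefore keeps $\omega>l_1$ while $\varphi\in A$, and it reaches $\varphi=\pi$. This contradicts (3) and the choice of $\gamma$.

If $l=s$, no pass crosses $[-2s/3,-s/3]$ upward. The same argument then applies to a solution from $(2\pi-3\gamma,-2s/3)$. $\square$

## 5. Example

We construct an explicit noise that traps the homogeneous controller forever, with $\eta_2=0$ and $d=0$. Let $e$ be a unit eigenvector of $K_1$ with eigenvalue $k_1$. For small $h>0$, prescribe the measurement
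$$\tilde R(t)=\mathrm{Exp}\big((\pi+h^2\sin(t/h))e\big).$$
For a.e. $t$, its logarithm is $\phi(t)e$, where
$$\phi(t)=h^2\sin(t/h)-\pi\operatorname{sign}\sin(t/h),\qquad\phi(t+\pi h)=-\phi(t).$$

For $\omega=ve$, the closed loop reduces to
$$\dot v=-k_1V^{2\mu}\phi-k_2V^\mu v,\qquad V=V(\phi e,ve).$$
For $|v|\le1$, the right side is bounded and Lipschitz in $v$, uniformly in $h$. It is also odd in $(\phi,v)$. The intermediate value theorem gives $v(0)=O(h)$ with $v(\pi h)=-v(0)$. Then $v(t+\pi h)=-v(t)$ for all $t$, so $v=O(h)$ and $\int_0^tv=O(h^2)$ uniformly in $t$.

The true attitude and the noise are
$$R(t)=\mathrm{Exp}\Big(\Big(\pi+\int_0^tv\Big)e\Big),\qquad\eta_1(t)=\Big(h^2\sin(t/h)-\int_0^tv\Big)e.$$
Hence $\vartheta(R(t))\ge\pi-O(h^2)$ for all $t\ge0$, while $\|\eta_1\|_a=O(h^{2-a})$ for $0\le a\le2$.

Together with Theorem 3, this shows that *$U_{hom}$ is $(a,b)$-robust if and only if $a\ge2$.* Under the same noise, controller (14) gives $\vartheta(R(t))=O(h^2)$ for all $t\ge T_*$, from every initial state.

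## 6. Conclusion

Robust global attitude tracking without memory is possible exactly when one sensor is smooth enough: the attitude noise must be small together with two derivatives, or the gyro noise together with one. Both thresholds are bounds on an angular acceleration. The other sensor may then be arbitrarily rough. The homogeneous controller of Zhou et al. (2022) covers the first case. The relay controller (14) covers the second, with global fixed-time ISS, and has no single-axis counterpart.

The gains required by the proof are large, and no numerical tuning is reported. The theorem for (14) does not cover gyro quantization or lag, whose errors do not have small derivatives. It remains open whether a single feedback can be both $(0,1)$-robust and $(2,0)$-robust.

## Appendix: exponential coordinates on $SO(3)$

The map $\mathrm{Exp}$ is a local diffeomorphism on $\{0<|\theta|<2\pi\}$. Let $R=\mathrm{Exp}\,\theta$, $\dot R=R\omega^\wedge$ and $n=\theta/|\theta|$. The standard relation $\dot\theta=J_r^{-1}(\theta)\omega$ splits into
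$$\frac{d|\theta|}{dt}=n^\top\omega,\qquad\dot n=\frac12\,n\times\omega+\frac12\cot\frac{|\theta|}2\,(I-nn^\top)\omega.\tag{A.1}$$
Since $\sin(|\theta|/2)=\sin(\vartheta/2)\ge\vartheta/\pi$, we have $|\dot n|\le\pi|\omega|/(2\vartheta)$. As $|v_q|=\sqrt2$, each candidate in (12) changes at a rate of at most $(\pi/\sqrt2+20\pi)|\omega|/\vartheta$. This proves the first bound in (13).

For the second bound, take $|\theta|\le\pi$ and put
$$m=\max_q(-v_q^\top n)=\max\{|n_1|-n_3,\ |n_2|+n_3\}.$$
Then $|n_1|\le m+n_3$, $|n_2|\le m-n_3$ and $|n_3|\le m$. Hence $1\le2m^2+3n_3^2\le5m^2$, and $\max_qm_q\ge m\ge1/\sqrt5$.

## References

- F. Ancona and A. Bressan (2002). Flow stability of patchy vector fields and robust feedback stabilization. *SIAM J. Control Optim.* 41. arXiv:math/0111107.
- F. Ancona and G. Colombo (1990). Existence of solutions for a class of non convex differential inclusions. *Rend. Sem. Mat. Univ. Padova* 83.
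- S. Barman, S. R. Kumar and R. Gupta (2026). Geometric fixed-time sliding mode control for constrained attitude tracking on SO(3). arXiv:2609.01211.
- S. P. Bhat and D. S. Bernstein (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems Control Lett.* 39.
- A. Bressan, A. Cellina and G. Colombo (1989). Upper semicontinuous differential inclusions without convexity. *Proc. Amer. Math. Soc.* 106.
- H. Gui and G. Vukovich (2016). Global finite-time attitude tracking via quaternion feedback. *Systems Control Lett.* 97. arXiv:1602.06492.
- H. Hermes (1967). Discontinuous vector fields and feedback control. In *Differential Equations and Dynamical Systems*, Academic Press.
- T. G. Kolda, R. M. Lewis and V. Torczon (2003). Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Review* 45.
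- Yu. S. Ledyaev and E. D. Sontag (1999). A Lyapunov characterization of robust stabilization. *Nonlinear Anal.* 37.
- T. Lee (2015). Global exponential attitude tracking controls on SO(3). *IEEE Trans. Automat. Control* 60.
- C. G. Mayhew, R. G. Sanfelice and A. R. Teel (2011). Quaternion-based hybrid control for robust global attitude tracking. *IEEE Trans. Automat. Control* 56.
- C. G. Mayhew and A. R. Teel (2011). On the topological structure of attraction basins for differential inclusions. *Systems Control Lett.* 60.
- A. Polyakov (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control* 57.
- E. D. Sontag (1999). Clocks and insensitivity to small measurement errors. *ESAIM Control Optim. Calc. Var.* 4.
- M. Wang and A. Tayebi (2022). Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3). *IEEE Trans. Automat. Control* 67. arXiv:2012.12470.
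- Y. Zhou, A. Polyakov and G. Zheng (2022). Generalized homogeneous rigid-body attitude control. arXiv:2210.01530.
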